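\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nd}{\mathcal{N}_{\mathrm{d}}}
\newcommand{\Nr}{\mathcal{N}_{\mathrm{r}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Limits of Nesterov's Acceleration for\\ Strongly Convex Functions in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean space, Nesterov's method minimizes a smooth, strongly convex function with condition number $\kappa$ to relative accuracy $\varepsilon$ using $O(\sqrt{\kappa}\log(1/\varepsilon))$ gradients. Its continuous-time models extend to general geometries. We show that the square-root complexity does not, even if the norm is fully known and computation is free. Our lower bounds concern large $\kappa$, accuracy $\varepsilon\le 1/10$, and the worst case over the dimension.
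First, the worst-case complexity over finite-dimensional normed spaces is $\Theta(\kappa\log(1/\varepsilon))$, so steepest descent is optimal. Over spaces within Banach--Mazur distance $D\in[3,\sqrt\kappa]$ of Euclidean space, it is $\Theta(D\sqrt\kappa\log(1/\varepsilon))$.
Second, for the Schatten $p$-norms with $2\le p\le\infty$, the complexity at fixed accuracy is $\kappa^{p/(p+2)}$ up to logarithmic factors. In particular, it is nearly linear in $\kappa$ for the spectral norm. Both results hold for deterministic methods in polynomial dimension and for randomized methods in sufficiently high dimension.
Third, for deterministic methods in $\ell_p$, the same exponent is sharp when $2\le p\le6$, and the exponent exceeds $1/2$ for every $p>2$. It is at least $2/3$ in $\ell_\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Nesterov's accelerated gradient methods \citep{nesterov1983,nesterov2018} reduce the cost of smooth, strongly convex minimization from order $\kappa$ to order $\sqrt\kappa$ gradients per digit of accuracy. The slower rate has nothing to do with inner products. If smoothness and strong convexity are measured in an arbitrary norm, then steepest descent in that norm attains it. It is natural to ask whether the faster rate is equally general.

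Continuous-time models suggest that it might be. \citet{park2024} unify several of them in a family of ordinary differential equations (ODEs), and prove exponential convergence whenever the objective $f$ is $\mu$-uniformly convex with respect to a mirror map $g$. They caution that a continuous-time rate does not by itself account for acceleration in discrete time, and they suggest looking for rate-matching discretizations. A function that is $\mu$-strongly convex in some norm always satisfies their hypothesis with a $1$-strongly convex mirror map, namely $g=f/\mu$. An accelerated flow therefore always exists. An algorithm, however, is given only the norm, and must choose or learn its mirror map. We determine how much this costs.

\subsection{Contributions}

We prove lower bounds for methods that know the norm and the constants $\mu$ and $L$, may query any point, and may perform unlimited computation. Two constructions are used.

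The first is a norm built on a tree. Every path of the tree carries a quadratic whose Euclidean condition number is of order $\kappa^2$, yet any two of these quadratics are within a factor $O(\kappa)$ of each other. The second is a function of $T$ variables whose gradients reveal one new coordinate at a time, although its condition number in $\ell_\infty$ is only $O(T\log^3T)$. Nesterov's classical quadratic needs a condition number of order $T^2$ for the same purpose.

The main results, all for sufficiently large $\kappa$ and $\varepsilon\le1/10$, are the following.

\begin{itemize}
\item There are normed spaces in which every randomized method needs $\Omega(\kappa\log(1/\varepsilon))$ queries. More generally, for $3\le D\le\sqrt\kappa$, Nesterov's method run in the best Euclidean metric is optimal in the worst case over spaces within distance $D$ of Euclidean space. For deterministic methods, quadratics in polynomial dimension suffice (Section~\ref{sec:tree}).

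\item For the Schatten $p$-norm, $2\le p\le\infty$, there are matrix sizes for which $\Omega((\kappa/\log^3\kappa)^{p/(p+2)})$ queries are necessary. The matrices are square of side at most $\kappa$ for deterministic methods and very wide for randomized methods (Section~\ref{sec:schatten}).

\item In $\ell_p^n$, for suitable $n$, deterministic methods need $\Omega((\kappa/\log^6\kappa)^{e(p)})$ queries, where $e(p)=\min\{\frac{p}{p+2},\frac{2p}{3p-2}\}$ and $2\le p\le\infty$ (Section~\ref{sec:lp}).

\item Consequently, at fixed accuracy and in the worst case over the dimension, a classical restart scheme is optimal up to logarithmic factors for these Schatten norms. The same holds among deterministic methods for $\ell_p$ with $2\le p\le6$ (Section~\ref{sec:restart}).
\end{itemize}

\subsection{Related work}

The Euclidean lower bound of order $\sqrt\kappa\log(1/\varepsilon)$ goes back to \citet{nemirovsky1983}; see also \citet{nesterov2018}. Accelerated methods for non-Euclidean norms were developed by \citet{nemirovskii1985}, \citet{nesterov2005} and \citet{daspremont2018}. Restarting them gives linear convergence under strong convexity, with a factor that depends on the space. The upper bounds in this paper are of this known kind.

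The Bregman Lagrangian flows of \citet{wibisono2016} and \citet{wilson2021} precede the models of \citet{park2024}. Accelerated linear rates for mirror descent have been obtained when $f$ is strongly convex relative to a \emph{given}, suitably compatible mirror map \citep{chen2026,xu2026}. In the other direction, \citet{dragomir2022} showed that relative smoothness alone does not permit acceleration for methods that access the mirror map through an oracle. In our setting the geometry is a norm, and it is completely known to the method.

The closest lower bounds are those of \citet{guzman2015}, who proved that the rate $N^{-(1+2/p)}$ is optimal, up to a logarithm, for smooth convex minimization over $\ell_p$ and Schatten balls with $p\ge2$. \citet{diakonikolas2024} treated the sum of a smooth function and a known uniformly convex regularizer. These results do not settle the case of one function that is both smooth and strongly convex. Adding a Euclidean quadratic to the $T$-step instance of Guzm\'an and Nemirovski, small enough to keep it hard, guarantees only a condition number of about $T^2$, which returns the Euclidean bound. To our knowledge, no lower bound with an exponent of $\kappa$ above $1/2$ was previously known for this problem.

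We borrow several tools. Zero-chains and resisting oracles are standard \citep{nemirovsky1983,carmon2020}. Ordering the pieces of a maximum and smoothing it locally follows \citet{guzman2015}. Making a function insensitive to small coordinates in order to handle randomization follows \citet{woodworth2016}. Our tree norm is in the spirit of the tree space of \citet{james1974}.

\section{Preliminaries}

\subsection{Convex optimization in normed spaces}

Let $E=(\R^n,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$. The Euclidean norm, or the Frobenius norm of a matrix, is written $|\cdot|$. For a differentiable function $f$, let
\[
D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
\]
We denote by $\F_E(\mu,L)$ the class of continuously differentiable functions such that
\begin{equation}\label{eqn:class}
\frac\mu2\|y-x\|^2\le D_f(y,x)\le\frac L2\|y-x\|^2\qquad\forall x,y\in\R^n,
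\end{equation}
and we set $\kappa=L/\mu$. When $\nabla f$ is locally Lipschitz, \eqref{eqn:class} is equivalent to $\mu\|w\|^2\le\langle\nabla^2f(x)w,w\rangle\le L\|w\|^2$ for almost every $x$ and all $w$.

The Banach--Mazur distance $d(E)$ is the least $D$ such that some inner-product norm $\|\cdot\|'$ satisfies $\|x\|'\le\|x\|\le D\|x\|'$. Any Hessian of a function in $\F_E(\mu,L)$ shows that $d(E)\le\sqrt\kappa$ if the class is nonempty. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Expressions in $p$ are interpreted as limits when $p=\infty$.

\subsection{Oracle complexity}

A method with $N$ queries adaptively selects $x_1,\dots,x_N$, observes $(f(x_k),\nabla f(x_k))$, and outputs a point $x_{N+1}$. Its \emph{relative error} is
\[
\frac{f(x_{N+1})-\min f}{f(0)-\min f}.
\]
Let $\Nd(E,\kappa,\varepsilon)$ be the least $N$ for which a deterministic method has relative error at most $\varepsilon$ on every $f\in\F_E(\mu,\kappa\mu)$ not minimized at $0$. This number does not depend on $\mu$. Define $\Nr(E,\kappa,\varepsilon)$ in the same way for randomized methods that must succeed with probability at least $1/2$. Clearly, $\Nr\le\Nd$.

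\subsection{Steepest descent and Nesterov's method}

A steepest descent step minimizes the upper model in \eqref{eqn:class}. It decreases $f$ by at least $\|\nabla f(x)\|_*^2/(2L)\ge(f(x)-\min f)/\kappa$. Alternatively, $f$ has condition number at most $d(E)^2\kappa$ in the best Euclidean metric. In that metric, Nesterov's method has relative error at most $2\exp(-N/(d(E)\sqrt\kappa))$ \citep[Section~2.2]{nesterov2018}. Therefore,
\begin{equation}\label{eqn:upper}
\Nd(E,\kappa,\varepsilon)\le\min\Big\{\big\lceil\kappa\log(1/\varepsilon)\big\rceil,\ \big\lceil d(E)\sqrt\kappa\log(2/\varepsilon)\big\rceil\Big\}.
\end{equation}

\section{From Zero-Chains to Lower Bounds}\label{sec:chain}

This section isolates the part of the argument that is common to all of our lower bounds.

Let $V_k\subset\R^T$ be the span of the first $k$ coordinate vectors, and let $P_k$ be the orthogonal projection onto $V_k$. By a \emph{zero-chain} we mean a strongly convex function $F:\R^T\to\R$ with Lipschitz gradient such that
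\[
\nabla F(V_{k-1})\subset V_k\qquad(1\le k\le T),
\]
and whose minimizer $y^*$ satisfies $y_T^*\neq0$. For $N\le T-1$, put
\[
\varepsilon_N(F)=\frac{\min_{V_{N+1}}F-\min F}{F(0)-\min F}.
\]
A \emph{frame} is a matrix $U=[u_1,\dots,u_T]\in\R^{n\times T}$ with orthonormal columns. Given a frame and $\lambda>0$, define
\begin{equation}\label{eqn:fk}
f_k(x)=F(P_kU^\top x)+\frac\lambda2\,|x-UP_kU^\top x|^2\qquad(1\le k\le T).
\end{equation}
The function $f_k$ depends only on $u_1,\dots,u_k$. Moreover, $f_k(0)=F(0)$ and $\min f_k=\min_{V_k}F$.

A \emph{selection rule} takes $u_1,\dots,u_{k-1}$ and at most $T$ further points, and returns a unit vector $u_k$ orthogonal to all of them.

\begin{lemma}\label{lem:det}
Fix a zero-chain $F$, a selection rule, and a deterministic method with $N\le T-1$ queries. Successive applications of the rule produce a frame for which the method has relative error at least $\varepsilon_N(F)$ on $f_T$. If the rule tosses coins, this holds for every outcome.
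\end{lemma}

\begin{proof}
On receiving $x_k$, select $u_k$ orthogonal to $x_1,\dots,x_k$ and answer according to $f_k$. Select $u_{N+1},\dots,u_T$ orthogonal to all queries and to the output. Then $U^\top x_k\in V_{k-1}$ for $k\le N+1$. By the zero-chain property, $f_T$ and $f_k$ have the same value and gradient at $x_k$, so all answers are correct for $f_T$. Finally, $f_T(x_{N+1})\ge\min_{V_{N+1}}F$.
\end{proof}

The directions $u_k$ cannot be made exactly orthogonal to random queries. The next lemma handles this difficulty while preserving the condition number, up to a factor of four, in the given norm.

\begin{lemma}\label{lem:rand}
For each zero-chain $F$ and $\lambda,\mu,\sigma>0$, there is a number $B_0$, independent of $n$, with the following property. Let $E=(\R^n,\|\cdot\|)$ satisfy $\|x\|\ge\sigma|x|$, and let $U$ be a random frame with finitely many values such that
\begin{enumerate}
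\item $f_1,\dots,f_T\in\F_E(\mu,L)$ for every value of $U$;
\item $\mathbb E[u_ju_j^\top\mid u_1,\dots,u_{j-1}]\preceq I/B_0$ for every $j$.
\end{enumerate}
Then $\Nr(E,4L/\mu,\varepsilon)>N$ whenever $N\le T-1$ and $\varepsilon<\varepsilon_N(F)$.
\end{lemma}

The proof is given in Appendix~\ref{app:rand}.

\section{The Complexity in General Normed Spaces}\label{sec:tree}

Our first main result shows that both bounds in \eqref{eqn:upper} are sharp.

\begin{theorem}\label{thm:tree}
Let $\kappa\ge4800$, $3\le D\le\sqrt\kappa$ and $0<\varepsilon\le1/10$. There is a finite-dimensional normed space $E$ with $d(E)\le D$ such that
\[
\Nr(E,\kappa,\varepsilon)\ge\frac1{200}\,D\sqrt\kappa\,\log\frac1\varepsilon .
\]
For deterministic methods, the same bound holds on quadratic objectives, in a space with $d(E)\le D$ whose dimension is polynomial in $\kappa$ and $\log(1/\varepsilon)$.
\end{theorem}

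With $D=\sqrt\kappa$, no method improves on steepest descent by more than a constant factor. Throughout this section, let
\[
\Lambda=\kappa/48\ge100,\qquad d=\min\{D/3,\sqrt\Lambda\}.
\]
Thus $1\le d^2\le\Lambda$ and $d\sqrt\Lambda\ge D\sqrt\kappa/49$.

\subsection{A norm built on a tree}

Consider the tree whose nodes are the words $v$ of length $|v|\le T$ over $\{1,\dots,B\}$, where $B\ge2$. Choose unit vectors $c_v\in\R^m$, for $|v|<T$, with $|\langle c_v,c_{v'}\rangle|\le1/d$ whenever $v\ne v'$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability once $m>4d^2T\log B$. To the child $vb$ of $v$, assign
\[
u_{vb}=e_{|v|+1}\otimes c_v\otimes e_b\in\R^T\otimes\R^m\otimes\R^B .
\]
Different levels occupy orthogonal blocks, siblings are orthonormal, and distinct nodes of the same level have inner product at most $1/d$ in absolute value.

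For a non-root node $v$, let $u^v_1,\dots,u^v_{|v|}$ be the vectors along the path to $v$, and let $\Pi_v$ be the orthogonal projection onto their span. Put $y_j^v=\langle u_j^v,x\rangle$ for $j\le|v|$ and $y_j^v=0$ for $j>|v|$. Define
\[
Q_v(x)=\sum_{j\ge1}(y_j^v-y_{j+1}^v)^2,\qquad
H_v(x)=\Lambda Q_v(x)+d^{-2}|\Pi_vx|^2+|x-\Pi_vx|^2 .
\]
The space $E$ carries the norm
\begin{equation}\label{eqn:norm}
\|x\|^2=d^{-2}|x|^2+\max_vQ_v(x).
\end{equation}
Since $Q_v(x)\le4|x|^2$, we have $d(E)\le\sqrt{1+4d^2}\le D$.

\begin{proposition}\label{prop:tree}
For every non-root node $v$ and every $x$,
\[
\tfrac1{12}\|x\|^2\le H_v(x)\le\Lambda\|x\|^2 .
\]
\end{proposition}

\begin{proof}
The upper bound follows from $H_v\le\Lambda Q_v+|x|^2$ and $d^2\le\Lambda$. For the lower bound, write $y=y^v$. For every $i\ge1$,
\begin{equation}\label{eqn:point}
y_i^2=\sum_{j\ge i}(y_j-y_{j+1})(y_j+y_{j+1})\le2\sqrt{Q_v}\,|y|\le d^2Q_v+d^{-2}|y|^2\le H_v .
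\end{equation}
Let $v'$ be another node, let $y'=y^{v'}$, and let $i$ be the length of the longest common prefix of $v$ and $v'$. For $i<j\le|v'|$,
\[
|y'_j|\le|y_j|/d+|\langle u_j^{v'},x-\Pi_vx\rangle| .
\]
Hence $\sum_{j>i}(y'_j)^2\le2H_v$. The terms of $Q_{v'}$ with $j<i$ also occur in $Q_v$, so \eqref{eqn:point} gives
\[
Q_{v'}\le Q_v+2y_i^2+4\sum_{j>i}(y'_j)^2\le11H_v,
\]
where the term $2y_i^2$ is absent if $i=0$. Adding $d^{-2}|x|^2\le H_v$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

Define $\tau>0$ by $2\cosh\tau-2=1/(\Lambda d^2)$, so that $\frac1{2d\sqrt\Lambda}\le\tau\le\frac1{d\sqrt\Lambda}\le\frac1{10}$. Let
\[
N=\Big\lfloor\frac{\log(1/\varepsilon)}{4\tau}\Big\rfloor,\qquad T=N+1+\lceil1/\tau\rceil .
\]
It suffices to show that $N$ queries are not enough. With $y_{T+1}=0$, consider
\[
F(y)=\frac\Lambda2\sum_{j=1}^T(y_j-y_{j+1})^2+\frac1{2d^2}|y|^2-y_1 .
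\]
The minimizer of $F$ on $V_k$ has coordinates
\[
y_j=\frac{\sinh(\tau(k+1-j))}{\Lambda\,[\sinh(\tau(k+1))-\sinh(\tau k)]}\qquad(1\le j\le k).
\]
In particular, $F$ is a zero-chain. Let $R_k$ be the first of these coordinates, so that $\min_{V_k}F=-R_k/2$. With $R_\infty=[\Lambda(e^\tau-1)]^{-1}$, we have
\[
1-\frac{R_k}{R_\infty}=\frac{1+e^{-\tau}}{e^{2\tau k}+e^{-\tau}}\in\big[e^{-2\tau k},\,2e^{-2\tau k}\big].
\]
Consequently,
\[
\varepsilon_N(F)\ge\frac{R_T-R_{N+1}}{R_\infty}\ge(1-2e^{-2})\,e^{-2\tau(N+1)}>\frac{\sqrt\varepsilon}2>\varepsilon .
\]

Take $\lambda=1$. If the frame consists of the vectors along a path, then the Hessian of $f_k$ is the form $H_v$, where $v$ is the $k$th node of the path. Thus $f_k\in\F_E(1/12,\Lambda)$ by Proposition~\ref{prop:tree}. For a uniformly random path, the second condition of Lemma~\ref{lem:rand} holds when $B\ge B_0$, because siblings are orthonormal. Since $\sigma=1/d$ does not depend on $B$, the lemma proves the randomized bound.

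For deterministic methods, take $B=\lceil384^2\Lambda^4T\rceil$ and use the following selection rule, which descends the tree. At level $k$, the level-$k$ components of the given points span a subspace of dimension at most $T$. Some child of the current node has a projection of length at most $\sqrt{T/B}$ onto this subspace. Move to that child, subtract the projection from its vector, and normalize. This changes the vector by at most $2\sqrt{T/B}$ and keeps it in its block.

The resulting frame $U$ is therefore within $2\sqrt{T/B}$ of the frame of a path in operator norm. Now $\nabla^2f_T=I+U(\nabla^2F-I)U^\top$ and $\|\nabla^2F-I\|_\op\le4\Lambda$. Hence the form $\nabla^2f_T$ differs from some $H_v$ by at most
\[
16\Lambda\sqrt{T/B}\,|x|^2\le\frac{|x|^2}{24\Lambda}\le\frac{\|x\|^2}{24}.
\]
Thus $f_T$ is a quadratic in $\F_E(1/24,2\Lambda)$, and Lemma~\ref{lem:det} applies. The dimension $TmB$ is polynomial in $\kappa$ and $\log(1/\varepsilon)$. \qed

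\section{The Complexity for Classical Norms}\label{sec:classical}

The norm \eqref{eqn:norm} was designed for the lower bound. We now show that the square-root complexity also fails for standard norms. The objectives in this section are not quadratic.

\subsection{A zero-chain with nearly linear condition number}

Let $T=2^\nu$ with $\nu\ge1$. A \emph{dyadic interval} is an interval $I=[i2^h,(i+1)2^h]\subset[0,T]$ with integers $i,h\ge0$, and $|I|$ is its length. We extend points $y\in\R^T$ by $y_0=1$ and directions $w\in\R^T$ by $w_0=0$. Write $\osc_Iw=\max_{i,j\in I}|w_i-w_j|$.

The quadratic $\sum_{[a,b]}(y_a-y_b)^2$, summed over dyadic intervals, has a nearly linear condition number in $\ell_\infty$. However, its long links reveal distant coordinates. We therefore let each link compete with other terms, which override it as long as its interval is only partly explored. For $I=[a,b]$, let $\mathcal A_I$ consist of the $M=2|I|$ linear forms
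\begin{equation}\label{eqn:forms}
\pm(y_a-y_b),\qquad\gamma_k(\pm y_a-2y_k)\quad(a<k<b),\qquad\text{where }\gamma_k=1+\frac{b-k}{b-a}.
\end{equation}
When a form of the second kind dominates, the link is lost. In exchange, the curvature ties $|w_k|$ to $|w_a|/2$, and this contraction is enough to keep the function strongly convex.

To smooth the maximum of these forms, let $q=\nu+2$. If $\max_{\alpha\in\mathcal A_I}\alpha(y)>0$, define $\phi_I(y)$ as the unique positive solution of
\begin{equation}\label{eqn:gauge}
\sum_{\alpha\in\mathcal A_I}\Big(1+M\Big(\frac{\alpha(y)}{\phi_I(y)}-1\Big)\Big)_+^q=1 .
\end{equation}
Otherwise, set $\phi_I(y)=0$. Finally, let
\begin{equation}\label{eqn:F}
F=\sum_{I\text{ dyadic}}\phi_I^2+(\nu-1)\,\phi_{[0,T]}^2 .
\end{equation}

\begin{proposition}\label{prop:dyadic}
The function \eqref{eqn:F} is a zero-chain with $\varepsilon_{T-2}(F)\ge1/8$. For all $y,w\in\R^T$ and every power of two $m\le T$,
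\begin{equation}\label{eqn:osc}
\frac1{128\,\nu}\sum_{|J|=m}(\osc_Jw)^2\le D_F(y+w,y)\le CT\nu^2\|w\|_\infty^2,
\end{equation}
where the sum is over dyadic intervals. In particular, $\|w\|_\infty^2\le128\,\nu\,D_F(y+w,y)$.
\end{proposition}

The proof is given in Appendix~\ref{app:dyadic}.

\subsection{The spectral norm and Schatten norms}\label{sec:schatten}

Let $S_p^{m\times n}$ denote the real $m\times n$ matrices with the $\ell_p$ norm of the singular values.

\begin{theorem}\label{thm:schatten}
There are absolute constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and $2\le p\le\infty$. For some $m\le\kappa$ and all sufficiently large $n$, both $\Nd(S_p^{m\times m},\kappa,1/10)$ and $\Nr(S_p^{m\times n},\kappa,1/10)$ are at least
\[
c\Big(\frac\kappa{\log^3\kappa}\Big)^{p/(p+2)} .
\]
\end{theorem}

\begin{proof}
Use \eqref{eqn:F} with $\lambda=1$ and $m=2T$. Consider frames of the form $u_j=e_jv_j^\top$ with orthonormal $v_1,\dots,v_T$. For a matrix $W$, put $w=P_kU^\top W$ and $W^\perp=W-Uw$. Then
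\[
\|w\|_\infty\le\|W\|_\op\le\|w\|_\infty+|W^\perp|,\qquad|W^\perp|^2\le|W|^2\le2T\|W\|_\op^2 .
\]
By \eqref{eqn:fk}, $D_{f_k}(x+W,x)=D_F(y+w,y)+\frac12|W^\perp|^2$ with $y=P_kU^\top x$. Proposition~\ref{prop:dyadic} now gives
\[
\frac c\nu\|W\|_\op^2\le D_{f_k}(x+W,x)\le CT\nu^2\|W\|_\op^2 .
\]
Since $\|W\|_\op\le\|W\|_{S_p}\le(2T)^{1/p}\|W\|_\op$, all the $f_k$ belong to a common class over $S_p$ with condition number at most $CT^{1+2/p}\nu^3$. Choose $T$ to be the largest power of two with $CT^{1+2/p}\log_2^3\kappa\le\kappa$, where we may assume $C\ge2$.

For deterministic methods, select $v_k\in\R^{2T}$ orthogonal to $v_1,\dots,v_{k-1}$ and to the $k$th rows of the given points. There are fewer than $2T$ constraints, so this defines a selection rule. For randomized methods, reserve $T$ disjoint sets of $\lceil B_0\rceil$ columns, and choose the $v_k$ independently, with $v_k$ a uniformly random coordinate vector in the $k$th set. Here $\sigma=(2T)^{-1/2}$ is independent of $n$. Lemmas~\ref{lem:det} and~\ref{lem:rand} show that $T-2$ queries do not suffice.
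\end{proof}

\subsection{The $\ell_p$ norms}\label{sec:lp}

In $\ell_p^n$ with $p>2$, additional dimensions are not free, because a nonempty class requires $\kappa\ge n^{1-2/p}$. The hidden directions may therefore have to share coordinates. The oscillation bound in \eqref{eqn:osc} controls their interference.

\begin{theorem}\label{thm:lp}
There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $2\le p\le\infty$, some $n\le4\kappa^2$ satisfies
\[
\Nd(\ell_p^n,\kappa,1/10)\ge c\Big(\frac\kappa{\log^6\kappa}\Big)^{e(p)},\qquad
e(p)=\begin{cases}p/(p+2)&\text{if }p\le6,\\[2pt] 2p/(3p-2)&\text{if }p>6.\end{cases}
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lp}. Note that $e(p)>1/2$ for every $p>2$ and that $e(\infty)=2/3$.

\section{Restart Schemes and Continuous-Time Models}\label{sec:restart}

\subsection{Near-optimality of a restart scheme}

Let $\{A_k\}$ be increasing with $A_0=0$, and put $\theta_k=(A_{k+1}-A_k)/A_{k+1}$. The three-sequence form of Nesterov's method with mirror map $g$ and $z_0=x_0$ is
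\begin{equation}\label{eqn:NAG}
\begin{split}
y_k&=x_k+\theta_k(z_k-x_k),\\
\nabla g(z_{k+1})&=\nabla g(z_k)-(A_{k+1}-A_k)\nabla f(y_k),\\
x_{k+1}&=x_k+\theta_k(z_{k+1}-x_k).
\end{split}
\end{equation}
The following bound is essentially due to \citet{nemirovskii1985}. A short proof is included in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $E$ be $\ell_p^n$ or $S_p^{m\times n}$, with $2\le p\le\infty$. For $\kappa\ge1$ and $0<\varepsilon\le1/2$,
\[
\Nd(E,\kappa,\varepsilon)\le C\kappa^{p/(p+2)}\log(\kappa/\varepsilon).
\]
For finite $p$, this is achieved by restarting \eqref{eqn:NAG}.
\end{proposition}

By Theorem~\ref{thm:schatten}, the dimension-free exponent $p/(p+2)$ cannot be improved for Schatten norms, even with randomization. By Theorem~\ref{thm:lp}, deterministic methods cannot improve it in $\ell_p$ when $2\le p\le6$.

\subsection{Connections to the generalized ODE models}

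The model (G-ODE-UC) of \citet{park2024} is
\begin{gather*}
Y=X+\mathbf a(t)(Z-X),\qquad Z=X+e^{-\alpha}\dot X,\\
\frac d{dt}\nabla g(Z)=-\dot\beta\,(\nabla g(Z)-\nabla g(Y))-\frac{e^\alpha}\mu\nabla f(Y),
\end{gather*}
where $0\le\mathbf a\le1$. Start it at $X(0)=Z(0)=0$, with $e^\alpha=\dot\beta=\kappa^{-1/2}$ and $\beta(0)=0$. In the Euclidean case, one unit of time then corresponds to one step of Nesterov's method. Their Theorem~3.1 states that, if $D_f\ge\mu D_g$, then solutions satisfy
\[
f(X(t))-\min f\le e^{-t/\sqrt\kappa}\big(f(0)-\min f+\mu D_g(x^*,0)\big),
\]
where $x^*$ minimizes $f$. For a quadratic $f\in\F_E(\mu,L)$, the choice $g=f/\mu$ is $1$-strongly convex in the norm of $E$ and gives relative error at most $2e^{-t/\sqrt\kappa}$. Theorem~\ref{thm:tree}, with $D=\sqrt\kappa$ and $\varepsilon=2e^{-t/\sqrt\kappa}$, gives the price of matching this guarantee when $g$ is not supplied.

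\begin{corollary}
For $\kappa\ge4800$ and $t\ge3\sqrt\kappa$, there is a normed space in which any deterministic method that achieves relative error $2e^{-t/\sqrt\kappa}$ on all quadratics in $\F_E(\mu,\kappa\mu)$ needs at least $c\sqrt\kappa\,t$ queries.
\end{corollary}

\section{Concluding Remarks}

Smoothness and strong convexity in a known norm do not suffice for acceleration. In the worst case over norms, steepest descent is optimal up to a constant. For the spectral norm at fixed accuracy, it is optimal up to logarithmic factors. Thus, although a suitable mirror map always exists, a first-order method cannot in general learn enough of it to accelerate.

The sharp exponent in $\ell_p$ remains open for deterministic methods when $p>6$, and for randomized methods when $p>2$. For deterministic methods in $\ell_\infty$, our results place it between $2/3$ and $1$. It would also be useful to obtain the randomized bounds in polynomial dimension, which Lemma~\ref{lem:rand} does not provide.

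\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rand}}\label{app:rand}

We interpolate slowly between $f_1,\dots,f_T$. Put $y=U^\top x$, $\langle x\rangle=\sqrt{1+|x|^2}$ and $\eta=y/\langle x\rangle$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For parameters $K\ge1$ and $r>0$, and for $1\le k<T$, define
\[
S_k(x)=\sum_{j\ge k}(|\eta_j|-r)_+^2,\qquad\chi_k(x)=\chi\Big(\frac1K\log\frac{S_k(x)}{r^2}\Big),
\]
with $\chi_k=0$ where $S_k=0$. Set $\chi_0=1$ and $\chi_T=0$. Then $\chi_k$ is nonincreasing in $k$, so
\begin{equation}\label{eqn:tilde}
\tilde f=f_1+\sum_{k=1}^{T-1}\chi_k\,(f_{k+1}-f_k)=\sum_{k=1}^T(\chi_{k-1}-\chi_k)f_k
\end{equation}
is pointwise a convex combination of the $f_k$. Its gradient is locally Lipschitz.

\emph{Curvature.} Let $\rho=\langle x\rangle\sqrt{S_k}$. The first and second derivatives of $x\mapsto\eta$ are bounded by $\langle x\rangle^{-1}$ and $C\langle x\rangle^{-2}$, respectively, and $S_k\le1$. Therefore $|\nabla S_k|\le2\sqrt{S_k}/\langle x\rangle$ and, almost everywhere, $\|\nabla^2S_k\|_\op\le C/\langle x\rangle^2$. The derivatives of $\chi_k$ vanish where $S_k<r^2$, and elsewhere they satisfy
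\begin{equation}\label{eqn:chi}
|\nabla\chi_k|\le\frac C{K\rho},\qquad\|\nabla^2\chi_k\|_\op\le\frac C{K\rho^2}.
\end{equation}
Where $S_k\ge r^2$, we also have $|y_k|,|y_{k+1}|\le2\rho$.

Next,
\[
f_{k+1}-f_k=F(P_{k+1}y)-F(P_ky)-\frac\lambda2y_{k+1}^2 .
\]
Let $L_F$ be the Euclidean Lipschitz constant of $\nabla F$. Since $\partial_{k+1}F(P_{k-1}y)=0$, we have $|\partial_{k+1}F(P_ky+te_{k+1})|\le L_F(|y_k|+|t|)$. Also, $|\nabla F(P_{k+1}y)-\nabla F(P_ky)|\le L_F|y_{k+1}|$. Hence, where $S_k\ge r^2$,
\[
|f_{k+1}-f_k|\le C(L_F+\lambda)\rho^2,\qquad|\nabla(f_{k+1}-f_k)|\le C(L_F+\lambda)\rho .
\]
Combining this with \eqref{eqn:chi} gives, almost everywhere,
\[
\Big\|\nabla^2\tilde f-\sum_{k=1}^T(\chi_{k-1}-\chi_k)\nabla^2f_k\Big\|_\op\le\frac{CT(L_F+\lambda)}K .
\]
Choose $K$ so that the right-hand side is at most $\mu\sigma^2/2$. Then $\tilde f\in\F_E(\mu/2,2L)$ for every $r>0$.

\emph{Values.} Since $y_T^*\ne0$, we can choose $r$, depending only on $F$ and $K$, so that $\chi_k(Uy^*)=1$ for all $k<T$. It follows that $\min\tilde f=\min F$ and $\tilde f(0)=F(0)$. Consider the open sets
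\[
\Omega_t=\{x:\ |\eta_j(x)|<r\text{ for all }j\ge t\}.
\]
On $\Omega_t$, only $f_1,\dots,f_t$ have nonzero weights in \eqref{eqn:tilde}. Thus every point of $\Omega_{N+1}$ has relative error at least $\varepsilon_N(F)$.

\emph{Information.} Define $\tilde f^{(t)}$ by deleting the terms with $j\ge t$ from every $S_k$. This function depends only on $u_1,\dots,u_t$, and it agrees with $\tilde f$ on $\Omega_t$. Run the method with its $t$th query answered according to $\tilde f^{(t)}$. In this run, $x_t$ depends only on the random seed and on $u_1,\dots,u_{t-1}$. Hence $\mathbb E\,\eta_j(x_t)^2\le1/B_0$ for $j\ge t$.

Take $B_0=4T^2/r^2$. By Markov's inequality and a union bound, with probability at least $3/4$ we have $x_t\in\Omega_t$ for all $t\le N+1$. On this event, the run coincides with the run on $\tilde f$, and the method fails. Therefore, for some fixed value of $U$, it fails with probability at least $3/4$. \qed

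\subsection{Proof of Proposition~\ref{prop:dyadic}}\label{app:dyadic}

\emph{One interval.} Fix $I=[a,b]$, and write $\phi=\phi_I(y)$ and $t=\max_{\alpha\in\mathcal A_I}\alpha(y)\ge|y_a-y_b|$. For $t>0$, the left-hand side of \eqref{eqn:gauge} is continuous in $\phi$ and strictly decreasing while it is positive. It is at least $1$ at $\phi=t$ and vanishes at $\phi=Mt/(M-1)$. Thus $\phi$ is well defined, and
\begin{equation}\label{eqn:sandwich}
t\le\phi\le\frac M{M-1}\,t .
\end{equation}
Put $r_\alpha=\alpha(y)/\phi$ and $c_\alpha=(1+M(r_\alpha-1))_+$. Call $\alpha$ \emph{active} if $c_\alpha>0$. In that case, $1/2\le1-1/M<r_\alpha\le1$.

Since $q\ge3$, the implicit function theorem shows that $\phi$ is $C^2$ where $t>0$. Differentiating \eqref{eqn:gauge} twice in a direction $w$ gives
\[
\dot\phi=\frac{\sum_\alpha c_\alpha^{q-1}\alpha(w)}{\sum_\alpha c_\alpha^{q-1}r_\alpha},\qquad
\phi\ddot\phi=\sum_\alpha\beta_\alpha\big(\alpha(w)-r_\alpha\dot\phi\big)^2,\qquad
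\beta_\alpha=\frac{(q-1)Mc_\alpha^{q-2}}{\sum_{\alpha'}c_{\alpha'}^{q-1}r_{\alpha'}} .
\]
The denominators lie between $1/2$ and $\sum_\alpha c_\alpha^{q-2}$. By H\"older's inequality, the latter sum is at most $M^{2/q}\le4$. Thus $1\le\sum_\alpha\beta_\alpha\le8qM$.

Let $h_I^2=2\dot\phi^2+2\phi\ddot\phi$, which is the second derivative of $\phi_I^2$ in the direction $w$. Some active $\alpha$ satisfies $(\alpha(w)-r_\alpha\dot\phi)^2\le\phi\ddot\phi$, and hence $\alpha(w)^2\le h_I^2$. On the other hand, $|\alpha(w)|\le6\|w\|_\infty$ for all $\alpha$, and $|\dot\phi|\le12\|w\|_\infty$. Therefore,
\begin{equation}\label{eqn:hI}
\min_{\alpha\in\mathcal A_I}\alpha(w)^2\le h_I^2\le C\nu|I|\,\|w\|_\infty^2 .
\end{equation}
By \eqref{eqn:sandwich} and the bound on $\dot\phi$, the function $\phi_I^2$ is $C^1$ everywhere, with zero gradient where it vanishes. It is $C^2$ off the hyperplane $y_a=y_b$.

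\emph{Curvature of the sum.} Let $y$ lie on none of these hyperplanes. The intervals of each length have total length $T$. So \eqref{eqn:hI} gives $\langle\nabla^2F(y)w,w\rangle\le CT\nu^2\|w\|_\infty^2$. Moreover, since $\gamma_k\ge1$, each $I=[a,b]$ satisfies
\begin{equation}\label{eqn:dichotomy}
|w_a-w_b|\le h_I\qquad\text{or}\qquad|w_k|\le\tfrac12(|w_a|+h_I)\ \text{ for some }a<k<b .
\end{equation}

Fix a dyadic interval $J$, and put $G_J=(\sum_{I\subset J}h_I^2)^{1/2}$ and $m_J=\max_{j\in J}|w_j|$. Call $k\in J$ \emph{pinned} if $|w_k|\le(m_J+G_J)/2$. Suppose that $i<j$ lie in $J$ and have no pinned index strictly between them. The interval $[i,j]$ is a union of at most $2\nu$ consecutive dyadic intervals, each of which must satisfy the first alternative in \eqref{eqn:dichotomy}. By the Cauchy--Schwarz inequality,
\[
|w_i-w_j|\le\sqrt{2\nu}\,G_J .
\]
If $J$ has no pinned index, this bounds $\osc_Jw$. Otherwise, compare an index attaining $m_J$ with a nearest pinned index. This gives $m_J\le(m_J+G_J)/2+\sqrt{2\nu}\,G_J$, and so $m_J\le4\sqrt\nu\,G_J$. In both cases, $\osc_Jw\le8\sqrt\nu\,G_J$. Summing over the intervals of length $m$, we obtain
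\[
\sum_{|J|=m}(\osc_Jw)^2\le64\,\nu\,\langle\nabla^2F(y)w,w\rangle .
\]
A segment starting at such a point $y$ meets the hyperplanes only finitely often. Integrating along it gives \eqref{eqn:osc}, which extends to all $y$ by continuity. Since $w_0=0$, the case $m=T$ bounds $\|w\|_\infty^2$. In particular, $F$ is strongly convex and has a Lipschitz gradient.

\emph{The zero-chain property.} Let $y\in V_{k-1}$ and $I=[a,b]$. If $b\le k$, then $\phi_I$ involves no coordinate beyond $k$. If $a\ge k$, or if $a<k<b$ and $\phi_I(y)=0$, then $\nabla(\phi_I^2)(y)=0$. In the remaining case, $a<k<b$ and $\phi_I(y)>0$, and we have $\phi_I(y)\ge\gamma_k|y_a|$. With $\gamma_b=1$, every form involving a coordinate beyond $k$ has value at most
\[
\gamma_{k+1}|y_a|\le(1-1/M)\,\gamma_k|y_a|\le(1-1/M)\,\phi_I(y).
\]
Such forms are inactive and do not contribute to $\dot\phi$. Hence $\nabla F(y)\in V_k$.

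\emph{Values.} All forms are nonpositive at $(1,\dots,1)$. So this point is the minimizer, and $\min F=0$. At $y=0$, only the intervals with $a=0$ contribute. Their total weight is $2\nu$, and \eqref{eqn:sandwich} gives $\phi_I(0)\le2$. Thus $F(0)\le8\nu$. Finally, $F(y)\ge\nu(1-y_T)^2=\nu$ on $V_{T-1}$, which proves $\varepsilon_{T-2}(F)\ge1/8$. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

Use the zero-chain \eqref{eqn:F}. Let $s\le T$ be a power of two, and let $n=4T^2/s$. Split $\{1,\dots,T\}$ into consecutive groups of $s$ indices, and assign to each group its own set of $4T$ coordinates.

\emph{Selection rule.} To select $u_k$, consider the cube $[-1,1]^{4T}$ in the coordinates of its group. Intersect it with the orthogonal complement of the given points and of $u_1,\dots,u_{k-1}$. There are at most $2T$ equations, so a vertex of this section has at least $2T$ coordinates equal to $\pm1$. Normalize such a vertex and multiply it by a fresh random sign. Then
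\begin{equation}\label{eqn:flat}
\|u_k\|_\infty\le(2T)^{-1/2},\qquad|\langle u_k,x\rangle|\le CT^{1/2-1/p}\|x\|_p .
\end{equation}

Apply Lemma~\ref{lem:det} with $N=T-2$. Let $i$ be a coordinate, and let $\psi$ be a vector of the orthonormal Haar basis on the $s$ indices of its group. The sum $\sum_j\psi_ju_j(i)$ has martingale increments bounded by $|\psi_j|(2T)^{-1/2}$. By Azuma's inequality, the estimate
\begin{equation}\label{eqn:azuma}
\Big|\sum_j\psi_ju_j(i)\Big|\le4\sqrt{\frac\nu{2T}}
\end{equation}
fails with probability at most $2e^{-8\nu}$. There are $ns=4T^2$ pairs $(i,\psi)$, and $8T^2e^{-8\nu}<1$. We may therefore fix an outcome for which \eqref{eqn:azuma} always holds. The method has relative error at least $1/8$ on the resulting $f_T$. It remains to bound the condition number.

\emph{Condition number.} Fix $y,w\in\R^T$ and write $\mathcal D=D_F(y+w,y)$. A nonconstant Haar vector supported on $\{a+1,\dots,b\}$ satisfies $|\langle\psi,w\rangle|\le\sqrt{b-a}\,\osc_{[a,b]}w$. By \eqref{eqn:osc} and the Cauchy--Schwarz inequality, the absolute Haar coefficients at one scale within one group sum to at most $\sqrt{128\,s\nu\mathcal D}$. The coefficient of the constant vector obeys the same bound. There are at most $\nu$ scales, so \eqref{eqn:azuma} yields
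\[
\|Uw\|_p^2\le n^{2/p}\|Uw\|_\infty^2\le Cn^{2/p}\,\frac sT\,\nu^4\,\mathcal D .
\]
Take $\lambda=(n^{2/p}s\nu^4/T)^{-1}$, which does not depend on the outcome. For $v\in\R^n$ and $w=U^\top v$, we have $\|v\|_p\le\|Uw\|_p+|v-Uw|$ and $|v|^2\le n^{1-2/p}\|v\|_p^2$. Together with \eqref{eqn:osc} and \eqref{eqn:flat}, these estimates give
\[
c\lambda\|v\|_p^2\le D_{f_T}(x+v,x)\le C\big(T^{2-2/p}\nu^2+\lambda n^{1-2/p}\big)\|v\|_p^2 .
\]
The condition number is therefore at most
\[
C\nu^6\Big(T^{1+2/p}s^{1-2/p}+(T^2/s)^{1-2/p}\Big).
\]
If $p\le6$, take $s=1$. If $p>6$, take $s$ to be the largest power of two not exceeding $T^{(p-6)/(2p-4)}$. In both cases, the bound is at most $C\nu^6T^{1/e(p)}$. Choosing the largest power of two $T$ with $CT^{1/e(p)}\log_2^6\kappa\le\kappa$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For $p=\infty$, use \eqref{eqn:upper}. For finite $p$, both norms satisfy Clarkson's inequality \citep{clarkson1936,mccarthy1967},
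\[
\|(a+b)/2\|^p+\|(a-b)/2\|^p\le(\|a\|^p+\|b\|^p)/2 .
\]
Hence $g=\|\cdot-x_0\|^p$ satisfies $D_g(z',z)\ge2(\|z'-z\|/2)^p$.

Suppose that $\|x_0-x^*\|\le R$. Put $\tau=RN^{-1/p}$ and $A_k=\tau^{p-2}k(k+1)/(4L)$ in \eqref{eqn:NAG}. Let
\[
\mathcal E_k=A_k(f(x_k)-\min f)+D_g(x^*,z_k),\qquad t_k=\|z_{k+1}-z_k\|/2 .
\]
Convexity, smoothness and the three-point identity give
\[
\mathcal E_{k+1}-\mathcal E_k\le\frac{L(A_{k+1}-A_k)^2}{2A_{k+1}}\|z_{k+1}-z_k\|^2-D_g(z_{k+1},z_k)\le2\tau^{p-2}t_k^2-2t_k^p\le2\tau^p .
\]
Thus $\mathcal E_N\le3R^p$, and $f(x_N)-\min f\le12LR^2/N^{1+2/p}$.

If $\Delta$ bounds the current objective gap, we may take $R^2=2\Delta/\mu$. Then $N=\lceil(48\kappa)^{p/(p+2)}\rceil$ steps reduce the bound to $\Delta/2$. Initially, take $\Delta=\|\nabla f(0)\|_*^2/(2\mu)$, which lies between $f(0)-\min f$ and $\kappa(f(0)-\min f)$. Hence $\lceil\log_2(\kappa/\varepsilon)\rceil$ restarts suffice. \qed

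\end{document}
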